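\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Optimal stopping of an $\alpha$-Brownian bridge by convexity]
{Optimal stopping of an $\alpha$-Brownian bridge:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of G\"orgens' solution to the problem of
maximizing the mean of a stopped $\alpha$-Brownian bridge, for every $\alpha>0$.
It rests on one integration by parts and a tangent to a convex curve. We also
recover the limits as $\alpha\searrow0$, and show that the value for the bridge
started at the origin has a strict local minimum at $\alpha=1/2$, as G\"orgens
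conjectured.
\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard Brownian motion and let $\alpha>0$. The $\alpha$-Brownian
bridge is the solution of
\begin{equation}\label{E:SDE}
  dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\le t<1,
\end{equation}
completed by its terminal value $X_1=0$. The problem is to compute
\[
  V(\alpha)=\sup_{0\le\tau\le1}\E X_\tau ,
\]
where $\tau$ ranges over the stopping times of the filtration of $W$, and to find
a maximizer.

The ordinary bridge, $\alpha=1$, was treated by Shepp~\cite{She69}, and again by
Ekstr\"om and Wanntorp~\cite{EW09} and by Ernst and Shepp~\cite{ES15}.
G\"orgens~\cite{Gor14} found the solution for all $\alpha>0$: one stops when
$X_t$ reaches $B(\alpha)\sqrt{1-t}$, and the value is expressed through confluent
hypergeometric functions. He solves a free boundary problem using the asymptotics
of these functions, and refers to~\cite{EW09} for the verification of optimality.
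D'Auria and Ferriero~\cite{DF19} give a proof that includes the verification and
covers $\alpha\ge1/2$; it uses the asymptotics of parabolic cylinder functions.

We prove G\"orgens' theorem for all $\alpha>0$, including uniqueness and
optimality (Theorem~\ref{T:main}). The idea is to write the relevant solution of
the differential equation as a mixture of convex functions: exponentials when
$\alpha>1/2$, and truncated powers when $\alpha<1/2$. Its decay at $-\infty$ is
then evident. A tangent through the origin gives the existence and uniqueness of
$B(\alpha)$, the smooth fit, and the inequality needed for optimality. The only
facts about special functions in this proof are the definition of Kummer's series
and Euler's integral for $\Gamma$. In Section~\ref{S:asym} we deduce the limits
as $\alpha\searrow0$ found in~\cite{Gor14}, and prove the conjecture made there
that $V$ has a local minimum at $\alpha=1/2$.

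The tools are classical. Up to scaling and a Gaussian factor, our integral is the
standard one for a parabolic cylinder function~\cite[\S12.5]{DLMF}. The mixture of
exponentials is familiar from stopping problems with square-root boundaries; see
\cite{She69,BL97,EW09} and \cite[Section~2]{BCSY15}. Proving optimality by
maximizing the ratio of the payoff to a positive local martingale is the method of
Beibel and Lerche~\cite{BL97,BL01}. What we add is the observation that the
truncated powers obey the same identity as the exponentials, so that one convexity
argument covers the whole range of $\alpha$ and produces the constants
of~\cite{Gor14} directly.

\section{Solving the optimal stopping problem}\label{S:sol}

For $x\in\R$ and $0\le t<1$, let $\E_{x,t}$ refer to the solution of the
equation in~\eqref{E:SDE} started from $X_t=x$, again with $X_1=0$, and put
\[
  V(x,t,\alpha)=\sup_{t\le\tau\le1}\E_{x,t}X_\tau .
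\]
Throughout, we write
\[
  k=2\alpha-1>-1 .
\]
The free boundary problem of~\cite{Gor14} asks for a number $B$ and a function
$f\in C^1(\R)$, twice differentiable on $(-\infty,B)$, such that
\begin{equation}\label{E:FBP}
\begin{cases}
  f''(y)-kyf'(y)-f(y)=0 & \text{for } y<B,\\
  f(y)=y & \text{for } y\ge B,\\
  f'(B)=1,\\
  f(y)\to0 & \text{as } y\to-\infty .
\end{cases}
\end{equation}
Kummer's function is the everywhere convergent series
\[
  M(a,b,z)=\sum_{n=0}^\infty\frac{(a)_n}{(b)_n}\frac{z^n}{n!},
  \qquad (a)_n=a(a+1)\cdots(a+n-1),\quad b>0 .
\]
For $\alpha\ne1/2$ set $\gamma=\alpha/k$ and
\begin{equation}\label{E:g}
  g(y)=y\,M\Bigl(\gamma,\frac32,\frac{ky^2}{2}\Bigr)
      +c\,M\Bigl(\gamma-\frac12,\frac12,\frac{ky^2}{2}\Bigr),
\end{equation}
where
\[
  c=\frac{\Gamma(1-\gamma)}{\sqrt{2(1-2\alpha)}\,\Gamma(3/2-\gamma)}
  \quad\text{if }\alpha<\frac12,
  \qquad
  c=\frac{\Gamma(\gamma-1/2)}{\sqrt{2(2\alpha-1)}\,\Gamma(\gamma)}
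  \quad\text{if }\alpha>\frac12 .
\]
For $\alpha=1/2$ set $g(y)=e^y$ and $c=1$. In every case $g(0)=c$ and $g'(0)=1$.

\begin{theorem}\label{T:main}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] The equation
\begin{equation}\label{E:B}
  B=g(B)/g'(B)
\end{equation}
has exactly one real solution $B=B(\alpha)$, and $B>0$. Put $C=C(\alpha)=B/g(B)$.
The unique solution of~\eqref{E:FBP} consists of this $B$ and
\[
  f(y)=\begin{cases} Cg(y) & \text{for } y<B,\\ y & \text{for } y\ge B.\end{cases}
\]
\item[(ii)] For all $x\in\R$ and $0\le t<1$,
\[
  V(x,t,\alpha)=\sqrt{1-t}\,f\bigl(x/\sqrt{1-t}\bigr),
\]
and $\tau^*=\inf\{s\in[t,1]:X_s\ge B\sqrt{1-s}\}$ is optimal. In particular,
$V(\alpha)=Cc$.
\end{enumerate}
\end{theorem}

\begin{remark}[The cases $\alpha=1/2$ and $\alpha=1$]
For $\alpha=1/2$ we read off $B=1$, $f(y)=e^{y-1}$ for $y<1$, and $V(1/2)=1/e$.
For $\alpha=1$ the integral below gives $g(y)=\sqrt{2\pi}\,e^{y^2/2}\Phi(y)$, with
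$\Phi$ the standard normal distribution function. Then $g'=1+yg$,
and~\eqref{E:B} becomes Shepp's equation
$B=\sqrt{2\pi}\,(1-B^2)e^{B^2/2}\Phi(B)$.
\end{remark}

The proof of Theorem~\ref{T:main} has three steps.

\subsection{The function $g$}

\begin{lemma}\label{L:g}
For every $\alpha>0$, the function $g$ solves
\begin{equation}\label{E:ODE}
  g''-kyg'-g=0\qquad\text{on }\R .
\end{equation}
It is strictly convex, $g$ and $g'$ are positive, $g(y)\to0$ as $y\to-\infty$, and
$g(y)/y\to\infty$ as $y\to\infty$.
\end{lemma}

\begin{proof}
This is clear for $k=0$. Otherwise let $\psi(y)=\int_0^\infty K(y,u)\,du$, where
\[
  K(y,u)=
  \begin{cases}
    u^{\nu-1}e^{k(yu-u^2/2)}\quad\text{with }\nu=1/k, & \text{if } k>0,\\[1mm]
    u^{\nu-1}e^{k(u-y)^2/2}\quad\text{with }\nu=1-1/k, & \text{if } k<0 .
  \end{cases}
\]
We show that $\psi$ has all the stated properties and is a positive multiple
of~$g$.

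We have $K_y=kuK$ in the first case and $K_y=k(y-u)K$ in the second. In both,
\begin{equation}\label{E:key}
  K_{yy}-kyK_y-K=\bigl(k^2u(u-y)-|k|\nu\bigr)K=-|k|\,(uK)_u .
\end{equation}
Since $\nu>0$, the product $uK$ vanishes at $u=0$ and at $u=\infty$. The Gaussian
factor permits differentiation under the integral, so $\psi$
solves~\eqref{E:ODE}.

For $k>0$, the function $\psi$ is a positive mixture of the functions
$y\mapsto e^{kuy}$, $u>0$. For $k<0$, the substitution $u=y+v$ gives
\begin{equation}\label{E:power}
  \psi(y)=\int_\R (y+v)_+^p\,e^{-v^2/(2p)}\,dv,\qquad p=-1/k>1,
\end{equation}
a positive mixture of the functions $y\mapsto(y+v)_+^p$. Each function being mixed
is nonnegative, nondecreasing and convex, strictly so on $\R$ or on $(-v,\infty)$
respectively. Hence $\psi>0$, $\psi'>0$, and $\psi$ is strictly convex. Each also
tends to $0$ at $-\infty$ and grows faster than linearly at $+\infty$. These two
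properties pass to $\psi$ by dominated convergence and Fatou's lemma.

It remains to compare $\psi$ with~\eqref{E:g}. A series $\sum a_ny^n/n!$
solves~\eqref{E:ODE} when $a_{n+2}=(1+kn)a_n$. As $\gamma-\frac12=1/(2k)$, this
means
\[
  a_{2n}=(2k)^n(\gamma-\tfrac12)_n\,a_0,\qquad a_{2n+1}=(2k)^n(\gamma)_n\,a_1 .
\]
Since $(2n)!=4^nn!\,(\frac12)_n$ and $(2n+1)!=4^nn!\,(\frac32)_n$, the series with
$a_0=c$ and $a_1=1$ is exactly $g$. On the other hand,
\begin{equation}\label{E:c}
  \frac{\psi(0)}{\psi'(0)}
  =\frac{\int_0^\infty u^{\nu-1}e^{-|k|u^2/2}\,du}
        {|k|\int_0^\infty u^{\nu}e^{-|k|u^2/2}\,du}
  =\frac{\Gamma(\nu/2)}{\sqrt{2|k|}\;\Gamma(\nu/2+1/2)}=c,
\end{equation}
because $\nu/2=\gamma-\frac12$ for $k>0$ and $\nu/2=1-\gamma$ for $k<0$. Thus $g$
and $\psi/\psi'(0)$ solve~\eqref{E:ODE} with the same initial data, and so they
are equal.
\end{proof}

\subsection{The free boundary}

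By Lemma~\ref{L:g}, the ratio $g(y)/y$ tends to $\infty$ at both ends of
$(0,\infty)$. It therefore has a minimum point, which solves~\eqref{E:B}.
Conversely, any solution $B$ of~\eqref{E:B} is positive, and the tangent to $g$ at
$B$ is the line $y\mapsto yg(B)/B$. By strict convexity, with $C=B/g(B)$,
\begin{equation}\label{E:tangent}
  Cg(y)\ge y\quad\text{for all }y\in\R,\qquad\text{with equality only at }y=B .
\end{equation}
So $B$ is the only minimum point of $g(y)/y$ on $(0,\infty)$, and~\eqref{E:B} has
just one solution. As $Cg(B)=B$ and $Cg'(B)=1$, the pair $(B,f)$
solves~\eqref{E:FBP}.

Let $(\tilde B,\tilde f)$ be any solution of~\eqref{E:FBP}, and put
$h=\tilde f-\tilde Bg/g(\tilde B)$. This function solves~\eqref{E:ODE} on
$(-\infty,\tilde B)$ and vanishes at both ends. At a critical point $h''=h$, so
$h$ has neither a positive maximum nor a negative minimum on this interval, and
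must vanish there. Now $\tilde f'(\tilde B)=1$ says that $\tilde B$
solves~\eqref{E:B}. Hence $(\tilde B,\tilde f)=(B,f)$, which proves~(i).

\subsection{Optimality}

Start from $X_t=x$. Put $b(s)=B\sqrt{1-s}$ and
\[
  N_s=C\sqrt{1-s}\;g\bigl(X_s/\sqrt{1-s}\bigr),\qquad t\le s<1 .
\]
By It\^o's formula, the drift of $N$ is $C(g''-kyg'-g)/(2\sqrt{1-s})$ evaluated at
$y=X_s/\sqrt{1-s}$, which is zero. Thus $N$ is a positive local martingale.
By~\eqref{E:tangent}, $N_s\ge X_s$, with equality when $X_s=b(s)$.

To allow for a start above the boundary, let
$\sigma=\inf\{s\ge t:X_s\le b(s)\}$, and define $Y_s=X_s$ for $t\le s<\sigma$ and
$Y_s=N_s$ for $\sigma\le s<1$. Then $Y$ is continuous and positive, $Y\ge X$, and
$Y_t=\sqrt{1-t}\,f(x/\sqrt{1-t})$. Its drift is $-\alpha X_s/(1-s)<0$ before
$\sigma$ and zero afterwards. Localize, for large $n$, by
\[
  \rho_n=(1-1/n)\wedge\inf\{s\ge t:|X_s|\ge n\}\nearrow1 .
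\]
For any stopping time $\tau$ with values in $[t,1]$ we have
$(X_\tau)_+\le\liminf_n Y_{\tau\wedge\rho_n}$; on $\{\tau=1\}$ this holds because
$X_1=0$. Fatou's lemma gives
\begin{equation}\label{E:upper}
  \E_{x,t}X_\tau\le\liminf_{n\to\infty}\E_{x,t}Y_{\tau\wedge\rho_n}\le Y_t .
\end{equation}

If $x\ge b(t)$, then $\tau^*=t$ attains this bound. If $x<b(t)$, then $Y=N$, so
$\E_{x,t}Y_{\tau^*\wedge\rho_n}=Y_t$. Since $g$ is increasing,
$0<N_s\le b(s)\le B$ up to time $\tau^*$. Consequently
$N_{\tau^*\wedge\rho_n}\to b(\tau^*)=X_{\tau^*}$, whether $\tau^*<1$ or
$\tau^*=1$. By bounded convergence, $\tau^*$ again attains the bound
in~\eqref{E:upper}. This proves~(ii) and completes the proof of
Theorem~\ref{T:main}.\qed

\section{Asymptotic behavior}\label{S:asym}

This section is not needed for Theorem~\ref{T:main}. We first use the mixture of
powers to recover the second theorem of~\cite{Gor14}.

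\begin{theorem}\label{T:zero}
As $\alpha\searrow0$, we have $B(\alpha)\to\infty$, $C(\alpha)\to1/2$ and
$V(\alpha)\to1/\sqrt{2\pi}$.
\end{theorem}

\begin{proof}
Let $Z$ be standard normal, let $a=\E Z_+=1/\sqrt{2\pi}$, and put
\[
  \varphi_p(y)=\E\bigl[(y+\sqrt p\,Z)_+^p\bigr],\qquad
  m_p=\inf_{y>0}\varphi_p(y)/y .
\]
The function $\varphi_p(y)$ is jointly continuous in $p\ge1$ and $y$. Take
$p=1/(1-2\alpha)\searrow1$. By~\eqref{E:power}, $g=\varphi_p/\varphi_p'(0)$,
so~\eqref{E:tangent} gives
\[
  \varphi_p(B)=m_pB,\qquad C=\varphi_p'(0)/m_p,\qquad V(\alpha)=\varphi_p(0)/m_p .
\]
For $y>0$, Jensen's inequality yields
$\varphi_p(y)\ge\max(y,a)^p\ge a^{p-1}y$, so $\liminf m_p\ge1$. Also
$\limsup m_p\le\varphi_1(y)/y\le1+a/y$ for every $y>0$. Hence $m_p\to1$. The
limits of $V$ and $C$ follow, since $\varphi_p(0)\to a$ and
$\varphi_p'(0)=p\,\E[(\sqrt p\,Z)^{p-1};Z>0]\to1/2$. Finally, a finite limit point
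$\beta$ of $B(\alpha)$ would satisfy $\varphi_1(\beta)=\beta$, whereas
$\E(\beta+Z)_+>\E(\beta+Z)=\beta$.
\end{proof}

The next result confirms the conjecture in \cite[Section~4]{Gor14}.

\begin{theorem}\label{T:half}
As $\alpha\to1/2$,
\[
  \log V(\alpha)=-1+\frac{(2\alpha-1)^2}{48}+O\bigl(|2\alpha-1|^3\bigr).
\]
In particular, $V$ has a strict local minimum at $\alpha=1/2$.
\end{theorem}

\begin{proof}
Stirling's formula \cite[\S5.11]{DLMF} states that, as $r\to\infty$,
\[
  \log\Gamma(r)=(r-\tfrac12)\log r-r+\tfrac12\log(2\pi)+\frac1{12r}+O(r^{-3}).
\]
It implies
\[
  R(r):=\frac{\Gamma(r+1/2)}{\sqrt r\,\Gamma(r)}
  =\exp\Bigl(-\frac1{8r}+O(r^{-3})\Bigr).
\]
With $r=1/(2|k|)$, formula~\eqref{E:c} reads $c=1/R(r)$ for $k>0$ and $c=R(r)$ for
$k<0$. In both cases $\log c=k/4+O(|k|^3)$. Hence the positive function $w=g'/g$
satisfies
\[
  w'=1+kyw-w^2,\qquad w(0)=1-\frac k4+\frac{k^2}{32}+O(|k|^3).
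\]
Substitution shows that
\[
  P(y)=1+\frac k4(2y-1)+\frac{k^2}{32}(2y-1)^2
\]
satisfies the same two relations up to errors $O(|k|^3)$, uniformly on $[0,2]$.
Thus
\[
  (w-P)'=(ky-w-P)(w-P)+O(|k|^3).
\]
The coefficient $ky-w-P$ is negative for small $|k|$, so $w=P+O(|k|^3)$ uniformly
on $[0,2]$.

By~\eqref{E:B}, $B$ is the unique zero of $yw(y)-1$, which equals $y-1+O(|k|)$ on
$[0,2]$. Therefore $B=1+O(|k|)$, and then $B=1/w(B)=1-k/4+O(k^2)$. Since
$V(\alpha)=Bg(0)/g(B)$,
\begin{align*}
  \log V(\alpha)&=\log B-\int_0^Bw(y)\,dy\\
  &=(\log B-B)-\frac k4B(B-1)-\frac{k^2}{192}\bigl((2B-1)^3+1\bigr)+O(|k|^3)\\
  &=-1-\frac{k^2}{32}+\frac{k^2}{16}-\frac{k^2}{96}+O(|k|^3)
   =-1+\frac{k^2}{48}+O(|k|^3).\qedhere
\end{align*}
\end{proof}

\section{Discussion}

The derivation in~\cite{Gor14} passes to the variable $ky^2/2$, which folds the
line at the origin. It then needs a second solution of Kummer's equation, the
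asymptotics of both solutions, and a matching of values and derivatives at $y=0$,
separately for each sign of $k$. The integral $\psi$ is smooth on the whole line
and visibly decays at $-\infty$, so these steps are replaced by the
identity~\eqref{E:key}. The two Gamma quotients in the theorem are the single
ratio of Gaussian moments~\eqref{E:c}.

The uniqueness of $B$ is deduced in~\cite{Gor14} from the stopping problem itself.
In~\cite{DF19}, for $\alpha\ge1/2$, this uniqueness and the inequality
$f(y)\ge y$ each have a lemma of their own. Here both are the tangent
inequality~\eqref{E:tangent}. The verification applies It\^o's formula only to the
smooth function built from $g$, so the jump of $f''$ at $B$ plays no role.

Formula~\eqref{E:power} also shows why the boundary escapes to infinity as
$\alpha\searrow0$. For $\alpha<1/2$, the assumption $\alpha>0$ is exactly the
condition $p>1$ that makes the mixture grow faster than linearly. At $p=1$ the
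curve $\E(y+Z)_+$ has the diagonal as an asymptote, and none of its tangents
passes through the origin.

\begin{thebibliography}{9}

\bibitem{BCSY15}
E.~J. Baurdoux, N.~Chen, B.~A. Surya and K.~Yamazaki,
Optimal double stopping of a Brownian bridge,
\emph{Adv. in Appl. Probab.} 47 (2015), 1212--1234.

\bibitem{BL97}
M.~Beibel and H.~R. Lerche,
A new look at optimal stopping problems related to mathematical finance,
\emph{Statist. Sinica} 7 (1997), 93--108.

\bibitem{BL01}
M.~Beibel and H.~R. Lerche,
Optimal stopping of regular diffusions under random discounting,
\emph{Theory Probab. Appl.} 45 (2001), 547--557.

\bibitem{DF19}
B.~D'Auria and A.~Ferriero,
Optimal stopping times for a class of It\^o diffusion bridges,
arXiv:1909.02916 (2019).

\bibitem{EW09}
E.~Ekstr\"om and H.~Wanntorp,
Optimal stopping of a Brownian bridge,
\emph{J. Appl. Probab.} 46 (2009), 170--180.

\bibitem{ES15}
P.~A. Ernst and L.~A. Shepp,
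Revisiting a theorem of L.~A. Shepp on optimal stopping,
\emph{Commun. Stoch. Anal.} 9 (2015), 419--423.

\bibitem{Gor14}
M.~G\"orgens,
Optimal stopping of an $\alpha$-Brownian bridge,
arXiv:1409.5285 (2014).

\bibitem{DLMF}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark (eds.),
\emph{NIST Handbook of Mathematical Functions},
Cambridge University Press, 2010.

\bibitem{She69}
L.~A. Shepp,
Explicit solutions to some problems of optimal stopping,
\emph{Ann. Math. Statist.} 40 (1969), 993--1010.

\end{thebibliography}

\end{document}
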